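\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bW}{{\boldsymbol{\mathcal W}}}
\newcommand{\bX}{{\boldsymbol{\mathcal X}}}
\newcommand{\bY}{{\boldsymbol{\mathcal Y}}}
\newcommand{\bZ}{{\boldsymbol{\mathcal Z}}}
\newcommand{\bH}{{\boldsymbol{\mathcal H}}}
\newcommand{\bE}{{\boldsymbol{\mathcal E}}}
\newcommand{\bS}{{\boldsymbol{\mathcal S}}}
\newcommand{\bC}{{\boldsymbol{\mathcal C}}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{\|#1\|_{\rm tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{center}
{\Large\bf The Relaxation Gap of the Tensor Trace Norm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
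\end{center}

\begin{abstract}
\noindent We study how well the tensor trace norm approximates the convex envelope of the average rank of the matricizations of a tensor. Romera-Paredes and Pontil showed that the two functions differ when the dimensions of the tensor are not all equal. We show that they differ almost everywhere, for all dimensions and every order $N\geq3$, and we compute the supremum of their ratio exactly. For $p\times\cdots\times p$ tensors it equals $p$. An explicit semidefinite relaxation realizes this whole factor. We also determine, up to constants depending only on $N$, the largest factor by which a norm can improve on the trace norm. For $p\times\cdots\times p$ tensors it is of order $p^{1/4}$ if $N=3$ and $p^{1/2}$ if $N\geq4$.
\end{abstract}

\section{Introduction}

Tensor completion asks for a multiway array to be recovered from some of its entries. A standard approach \cite{Gandy,Liu,Signoretto,Tomioka} penalizes the tensor trace norm, which is the average of the trace norms of the matricizations. This norm stands in for the average $R$ of their ranks. For matrices the substitution is the best possible, because the trace norm is the convex envelope of the rank on the spectral unit ball \cite{Fazel}.

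For tensors, Signoretto et al.\ \cite{Signoretto} observed that the trace norm is a convex lower bound for $R$ on the set $\G_\infty$ where every matricization has spectral norm at most one. Romera-Paredes and Pontil \cite[Prop.~3]{RP} proved that it is not the envelope if the order $N$ is at least three and the dimensions are not all equal. At their examples, the ratio between the envelope and the trace norm is below $1+1/(Np_{\min})$, where $p_{\min}$ is the smallest dimension. This leaves open both the case of equal dimensions and the possibility that the trace norm is always nearly tight. Later work has examined related questions. Mu et al.\ \cite{Mu} showed that the trace norm needs a suboptimal number of Gaussian measurements. Hu \cite{Hu} and Friedland and Lim \cite{FL} compared the trace norms of the matricizations with the tensor nuclear norm, and Chancelier and De Lara \cite{CD} studied the convexification of the cardinality on the Euclidean ball. We know of no earlier improvement of the result in \cite{RP}.

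In this paper, we remove the condition on the dimensions and measure the gap. For dimensions $2\leq p_1\leq\cdots\leq p_N$ with $N\geq 3$, we prove that the envelope exceeds the trace norm almost everywhere on $\G_\infty$, and that the supremum of their ratio is exactly
$$
\frac1N\Big(p_1+\cdots+p_{N-1}+\min\Big\{p_N,\ 1+\prod_{n<N}p_n-\prod_{n<N}(p_n-1)\Big\}\Big).
$$
Both statements remain true if the envelope is replaced by an explicit convex function, defined by a semidefinite program of polynomial size. We then find the order of magnitude of the gap away from the boundary of $\G_\infty$, again for all dimensions. For example, for $p\times p\times p$ tensors the worst ratio is $p$ on $\G_\infty$, of order $p^{1/2}$ on $\frac12\G_\infty$, and of order $p^{1/4}$ near the origin.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:sdp} introduces the semidefinite relaxation and bounds its gain from below. Section \ref{sec:gap} proves matching upper bounds, treats the neighborhood of the origin, and collects the results in Theorem \ref{thm:main}. Section \ref{sec:con} lists the questions that remain.

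\section{Preliminaries}
\label{sec:pre}

We mostly use the notation of \cite{RP}. Throughout, $N\geq3$ and $2\leq p_1\leq\cdots\leq p_N$, and $[k]=\{1,\dots,k\}$. For $\bW\in\R^{p_1\times\cdots\times p_N}$, the matricization $W_{(n)}$ is the matrix with $p_n$ rows whose columns are the mode-$n$ fibers of $\bW$. We put $G_n(\bW)=W_{(n)}W_{(n)}^\top$, and $\bW\times_nA$ is the tensor whose mode-$n$ matricization is $AW_{(n)}$. We write $\|\cdot\|_2$ for the Euclidean norm of any array. For matrices, $\|\cdot\|_\infty$ is the spectral norm and $\tn{\cdot}$ is the trace norm. For tensors, we set
$$
R(\bW)=\frac1N\sum_{n=1}^N\rank W_{(n)},\qquad
\tn{\bW}=\frac1N\sum_{n=1}^N\tn{W_{(n)}},
$$
and $\|\bW\|_\infty=\max_n\|W_{(n)}\|_\infty$. The unit balls of $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are $\G_\infty$ and $\G_2$. We call the numbers $\rank W_{(n)}$ the ranks of $\bW$. An orthogonal projection in one mode increases neither the ranks nor the spectral norms of the matricizations. We have $\|\bW\|_\infty\leq\|\bW\|_2\leq\tn{\bW}$ and, for every $n$,
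\begin{equation}
\tn{W_{(n)}}^2\leq\|\bW\|_2^2\,\rank W_{(n)},\qquad
\|\bW\|_2^2\leq\|\bW\|_\infty^2\,\rank W_{(n)}.
\label{eq:basic}
\end{equation}

The convex envelope $\Phi$ of $R$ on $\G_\infty$ is the largest convex function below $R$ on this set. Equivalently, $\Phi(\bW)$ is the infimum of $\sum_j\lambda_jR(\bX_j)$ over all finite convex combinations $\bW=\sum_j\lambda_j\bX_j$ with $\bX_j\in\G_\infty$. Our subject is the \emph{relaxation gap}
$$
\rho(t)=\sup\Big\{\frac{\Phi(\bW)}{\tn{\bW}}:\ 0<\|\bW\|_\infty\leq t\Big\},\qquad 0<t\leq1.
$$
It is nondecreasing in $t$, and we let $\rho(0)$ be its limit at zero. For matrices the corresponding function is identically one.

The results involve the integers
$$
D=p_1\cdots p_{N-2},\qquad M=p_2\cdots p_{N-1},\qquad m=\min\{p_N,M\},
$$
$$
L=\prod_{n<N}p_n-\prod_{n<N}(p_n-1).
$$
The number $L$ is the cardinality of the set $\Lambda$ of multi-indices in $[p_1]\times\cdots\times[p_{N-1}]$ with at least one coordinate equal to $1$. Note that $D\leq M$ and $p_{N-1}\leq m\leq M\leq L\leq(N-1)M$. Finally, for $0<t<1$, we define
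$$
K=\frac1N\Big(\sum_{n<N}p_n+\min\{p_N,L+1\}\Big),\qquad
\mu(t)=\min\Big\{m,\sqrt{\frac{m}{1-t}}\Big\},
$$
$$
\kappa=\min\big\{p_{N-1}^{1/2},\ M^{1/4},\ D^{1/2}\big\}.
$$

\section{Semidefinite Convex Relaxation}
\label{sec:sdp}

In this section, we construct a convex function that lies between the trace norm and $\Phi$. The trace norm relaxes each rank using only the spectral constraint in the same mode. The constraints in the other modes also carry information about that rank, and our relaxation retains some of it. We represent ranks by traces of relaxed projection matrices, as Bertsimas, Cory-Wright and Pauphilet \cite{BCP} do for matrix problems.

For $l\neq n$, let $P_n^{[l]}$ be the operator on $\bigotimes_{k\neq l}\R^{p_k}$ that acts as the matrix $P_n$ on the factor $\R^{p_n}$ and as the identity on the other factors. For $\bW\in\G_\infty$, we define $\Theta(\bW)$ to be the minimum of $\frac1N\sum_n\tr P_n$ over all symmetric matrices $P_n\in\R^{p_n\times p_n}$ such that
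\begin{align}
&G_n(\bW)\preceq P_n\preceq I &&\text{for all } n,\label{eq:c1}\\
&W_{(l)}^\top W_{(l)}\preceq P_n^{[l]} &&\text{for all } l\neq n,\label{eq:c2}\\
&\tn{W_{(n)}}\leq\sqrt{\tr P_n\,\tr P_l} &&\text{for all } l,n.\label{eq:c3}
\end{align}
By Schur complements, \eqref{eq:c1} and \eqref{eq:c2} are linear matrix inequalities in $(\bW,P_1,\dots,P_N)$. The trace norm and the geometric mean in \eqref{eq:c3} are semidefinite representable as well. Thus $\Theta$ is given by a semidefinite program of size polynomial in the number of entries of $\bW$.

We use \eqref{eq:c2} in the following form. If $u\in\R^{p_l}$ is a unit vector and $v=W_{(l)}^\top u$, then
\begin{equation}
\|v\|_2^4=\langle u,W_{(l)}v\rangle^2\leq\|W_{(l)}v\|_2^2\leq\langle v,P_n^{[l]}v\rangle\qquad(n\neq l).
\label{eq:key}
\end{equation}

\begin{lemma}
\label{lem:valid}
The function $\Theta$ is convex, and $\tn{\bW}\leq\Theta(\bW)\leq\Phi(\bW)$ on $\G_\infty$. If $\Theta(\bW)=\tn{\bW}$, then all matricizations of $\bW$ have the same trace norm.
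\end{lemma}

\begin{proof}
Let $P_n$ be the orthogonal projection onto the column space of $W_{(n)}$. The rows of $W_{(l)}$ lie in the range of the projection $P_n^{[l]}$. Since $\|\bW\|_\infty\leq1$, conditions \eqref{eq:c1} and \eqref{eq:c2} hold, and \eqref{eq:c3} follows from \eqref{eq:basic}. So the feasible set is nonempty and compact, and $\Theta\leq R$. The constraints are jointly convex in $(\bW,P_1,\dots,P_N)$. Hence $\Theta$ is convex and $\Theta\leq\Phi$.

Taking $l=n$ in \eqref{eq:c3} gives $\tr P_n\geq\tn{W_{(n)}}$ at every feasible point, so $\Theta(\bW)\geq\tn{\bW}$. In case of equality, a minimizer has $\tr P_n=\tn{W_{(n)}}$ for all $n$. Then \eqref{eq:c3} gives $\tn{W_{(n)}}\leq\tn{W_{(l)}}$ for all $l,n$.
\end{proof}

Next, we exhibit tensors close to a rank one tensor at which $\Theta$ is large. As in \cite[Lemma 2]{RP}, we prescribe the last matricization so that the Gram matrices of the other modes are diagonal. Here the aim is to make the spectral constraint active in all modes at once.

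\begin{lemma}
\label{lem:extremal}
For all small $\eps>0$ there is $\bW_\eps\in\G_\infty$ with $\Theta(\bW_\eps)\geq K$, such that $\tn{\bW_\eps}\to1$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Consider multi-indices $\beta$ of length $N-1$, and let $e_\beta$ be the corresponding standard basis vectors. Put ${\bf1}=(1,\dots,1)\in\Lambda$ and ${\bf2}=(2,\dots,2)\notin\Lambda$. For $n<N$ and $2\leq j\leq p_n$, let $\beta(n,j)$ be obtained from ${\bf1}$ by changing its $n$-th coordinate to $j$. It lies in $\Lambda$, because $N\geq3$. Call a set of multi-indices \emph{free} if any two distinct elements differ in at least two coordinates; this notion appears in \cite{Franz}.

Let $q=\min\{p_N,L\}$. There are disjoint nonempty free sets $A_2,\dots,A_q\subseteq\Lambda\setminus\{{\bf1}\}$ whose union $A$ contains every $\beta(n,j)$. To see this, start with
$$
A_j=\{\beta(n,j):n<N,\ p_n\geq j\},\qquad 2\leq j\leq p_{N-1}.
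$$
While there are fewer than $q-1\leq L-1$ sets, some element of $\Lambda\setminus\{{\bf1}\}$ is unused or belongs to a set with at least two elements. Move it into a new set of its own.

There are also weights $w_\beta>0$, $\beta\in A$, such that
\begin{equation}
\sum_{\beta\in A:\,\beta_n=1}w_\beta=1\qquad\text{for all } n<N.
\label{eq:weights}
\end{equation}
Indeed, start with unit weights. Raising $w_{\beta(n,2)}$ changes only the $n$-th of the $N-1$ sums $\sum_{\beta_n\neq1}w_\beta$, so we can make these sums equal. The complementary sums are then equal and positive, and we normalize them.

Let $c=\sqrt{1-\eps^2}$. Let $\gamma=\eps$ if $p_N>L$, and $\gamma=0$ otherwise. We define $\bW=\bW_\eps$ through the rows $v^k$ of $W_{(N)}$:
\begin{align*}
v^1&=c\,e_{\bf1}+\eps\,e_{\bf2},\\
v^k&=\eps\sqrt{1-\gamma^2}\sum_{\beta\in A_k}\sqrt{w_\beta}\,e_\beta&&(2\leq k\leq q),\\
v^{L+1}&=\gamma\,(c\,e_{\bf2}-\eps\,e_{\bf1})&&(\text{if } p_N>L).
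\end{align*}
Any remaining rows are zero. The rows are orthogonal, so $G_N(\bW)$ is diagonal, with first entry $1$. Each row has free support, so for $n<N$ every mode-$n$ fiber has at most one nonzero entry. Thus $G_n(\bW)$ is diagonal too. By \eqref{eq:weights}, its first entry is $c^2+\eps^2(1-\gamma^2)+\gamma^2\eps^2=1$. As $\eps\to0$ we have $\bW\to e_1\otimes\cdots\otimes e_1$. Hence $\tn{\bW}\to1$, all other diagonal entries tend to zero, and $\bW\in\G_\infty$ for small $\eps$.

Now let $P_1,\dots,P_N$ be feasible. Condition \eqref{eq:c1} gives $P_ne_1=e_1$ for all $n$. In \eqref{eq:key} with $u=e_1$ we have $\|v\|_2=1$, and since $P_n\preceq I$ this forces $P_n^{[l]}v=v$. Therefore $P_n$ fixes every mode-$n$ fiber for which one of the other indices equals $1$.

If $n<N$ and $\beta(n,j)\in A_k$, the mode-$n$ fiber through the entry $(\beta(n,j),k)$ is of this kind, and it is a nonzero multiple of $e_j$. So $P_n=I$ for $n<N$. The mode-$N$ fiber indexed by $\beta\in A_k$ is a nonzero multiple of $e_k$, so $P_N$ fixes $e_1,\dots,e_q$. If $p_N>L$, it also fixes the fiber indexed by ${\bf1}$, which is $c\,e_1-\eps^2e_{L+1}$, and hence it fixes $e_{L+1}$. Thus $\tr P_N\geq\min\{p_N,L+1\}$, and $\Theta(\bW)\geq K$.
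\end{proof}

The tensors $\bW_\eps$ lie on the boundary of $\G_\infty$. A simpler construction works in the interior.

\begin{lemma}
\label{lem:inner}
For every $t\in(0,1)$ there is a nonzero $\bW\in t\G_\infty$ such that $\Theta(\bW)\geq\frac{t}{6N}\,\mu(t)\tn{\bW}$.
\end{lemma}

\begin{proof}
Let $\eps=1-t^4\leq4(1-t)$. Let $V$ be the $p_N\times M$ matrix whose only nonzero entries are $V_{11}=\sqrt{1-\eps+\eps/m}$ and $V_{ii}=\sqrt{\eps/m}$ for $2\leq i\leq m$. Regard $V$ as the last matricization of a unit vector $v\in\R^{p_2}\otimes\cdots\otimes\R^{p_N}$, and put $\bW=t\,e_1\otimes v$. Then $\|\bW\|_\infty\leq\|\bW\|_2=t$. Removing the entry that corresponds to $V_{11}$ leaves a tensor of Euclidean norm at most $t\sqrt\eps$, with all ranks at most $m$. By \eqref{eq:basic},
$$
\tn{\bW}\leq t\big(1+2\sqrt{(1-t)m}\big)\leq\frac{3tm}{\mu(t)}.
$$
For feasible $P_1,\dots,P_N$, inequality \eqref{eq:key} with $l=1$, $n=N$ and $u=e_1$ gives $t^2\leq\tr(P_NVV^\top)$. Hence
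$$
1-t^2\geq\tr\big((I-P_N)VV^\top\big)\geq\frac\eps m\,(m-\tr P_N).
$$
It follows that $\tr P_N\geq mt^2/(1+t^2)$, so $\Theta(\bW)\geq mt^2/(2N)$.
\end{proof}

The three lemmas give the main result of this section.

\begin{proposition}
\label{prop:theta}
We have $\tn{\bW}<\Theta(\bW)\leq\Phi(\bW)$ for Lebesgue almost every $\bW\in\G_\infty$. The supremum of $\Theta(\bW)/\tn{\bW}$ is at least $K$ on $\G_\infty\setminus\{0\}$, and at least $t\mu(t)/(6N)$ on $t\G_\infty\setminus\{0\}$ for $0<t<1$.
\end{proposition}

\begin{proof}
By the lemmas, it remains to show that the zero set of $f(\bW)=\tn{W_{(1)}}-\tn{W_{(2)}}$ has measure zero. Each of $W_{(1)}$ and $W_{(2)}$ has more columns than rows. So the tensors for which one of them lacks full row rank form an algebraic set of codimension at least two. Its complement is open, dense, connected and of full measure. On this complement $f=\tr G_1^{1/2}-\tr G_2^{1/2}$ is real analytic. It does not vanish identically there, since $f$ is continuous everywhere and equals $\sqrt2-2$ at
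$$
e_1\otimes(e_1\otimes e_1+e_2\otimes e_2)\otimes e_1^{\otimes(N-3)}.
$$
The zero set of a nonzero analytic function on a connected open set has measure zero.
\end{proof}

\section{Size of the Relaxation Gap}
\label{sec:gap}

In this section, we show that the factors in Proposition \ref{prop:theta} are optimal, the first exactly and the second up to a constant for each fixed $t$ and $N$. We then estimate $\rho(0)$. The upper bounds require writing a given tensor as a convex combination of tensors of small ranks.

\subsection{The Gap on the Whole Ball}

Our tool is a substitute for the polar decomposition of a matrix. We freeze the part of the tensor on which some constraint is active, and dilate the rest until a new constraint becomes active. Moving to a smaller face in this way is the idea behind Carath\'eodory's theorem and behind rank reduction in semidefinite programming \cite{Pataki}. We will use the identity
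\begin{equation}
G_n(\bH+\bE)=G_n(\bH)+G_n(\bE)\qquad(n<N),
\label{eq:add}
\end{equation}
which holds whenever the column spaces of $H_{(N)}$ and $E_{(N)}$ are orthogonal.

\begin{lemma}
\label{lem:polar}
Let $\delta,\theta>0$. Let $B_n\succeq\delta I$ for $n<N$, let $B_N=\theta^2I$, and define
$$
\K=\{\bX:\ G_n(\bX)\preceq B_n\text{ for all } n\in[N]\}.
$$
For every $\bW\in\K$ there are $\bY\in\K$ and a convex combination $\bW=\sum_j\lambda_j\bX_j$, with $\bX_j\in\K$, such that
$$
\sum_j\lambda_j\rank (X_j)_{(N)}\leq\Big(\frac L\delta+\frac1{\theta^2}\Big)\langle\bW,\bY\rangle.
$$
Moreover, the row and column spaces of each $(X_j)_{(N)}$ are contained in those of $W_{(N)}$.
\end{lemma}

\begin{proof}
To any $\bY\in\K$ we attach the subspaces
$$
U_n=\ker(B_n-G_n(\bY)),\qquad
F=\Big(\bigotimes_{n<N}U_n^\perp\Big)^{\perp},\qquad
T=Y_{(N)}F+U_N.
$$
Since $\theta>0$, the space $T$ lies in the column space of $Y_{(N)}$. Let $P$ be the orthogonal projection onto $T$, and put $\bH=\bY\times_NP$ and $\bE=\bY-\bH$. Then $\bH\in\K$, by \eqref{eq:add} and because $G_N(\bH)=PG_N(\bY)P$. Furthermore,
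\begin{equation}
E_{(n)}^\top u=0\qquad\text{for all } n\in[N],\ u\in U_n.
\label{eq:frozen}
\end{equation}
For $n=N$ this holds because $U_N\subseteq T$. For $n<N$ it holds because $E_{(N)}$ vanishes on $F$, which contains every product vector whose $n$-th factor is $u$.

We first bound the rank of $H_{(N)}$. By \eqref{eq:frozen}, $\|H_{(n)}^\top u\|_2^2=\langle u,B_nu\rangle$ for $u\in U_n$. Let $k_n=\dim U_n$. Summing over an orthonormal basis of $U_n$ gives $\delta k_n\leq\|\bH\|_2^2$ for $n<N$, and $\theta^2k_N\leq\|\bH\|_2^2$. The dimension of $F$ is the number of $\beta\in[p_1]\times\cdots\times[p_{N-1}]$ with $\beta_n\leq k_n$ for some $n$. At most $L$ multi-indices have a coordinate equal to any given integer, so $\dim F\leq L\max_{n<N}k_n$. Therefore
\begin{equation}
\rank H_{(N)}\leq\dim F+k_N\leq\Big(\frac L\delta+\frac1{\theta^2}\Big)\|\bH\|_2^2.
\label{eq:rankH}
\end{equation}

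Suppose now that $\bE\neq0$, and let $\bY^s=\bH+s\bE$. For every $s$ and $n$, the matrix $B_n-G_n(\bY^s)$ vanishes on $U_n$. For $n<N$ this follows from \eqref{eq:add} and \eqref{eq:frozen}. For $n=N$ we have $G_N(\bY^s)=A_sG_N(\bY)A_s$, where $A_s=P+s(I-P)$ is the identity on $U_N$. At $s=1$, each of the matrices $B_n-G_n(\bY^s)$ is positive definite on $U_n^\perp$. Since $\K$ is compact, there is a largest $s$ with $\bY^s\in\K$. By continuity $s>1$, and at this $s$ one of the restrictions to $U_n^\perp$ is singular.

Put $\bY'=\bY^s$ and mark its subspaces with a prime. Then $U_n'\supseteq U_n$ for all $n$, and at least one inclusion is strict. Hence $F'\supseteq F$. As $Y'_{(N)}$ and $Y_{(N)}$ agree on $F$, we get $T'\supseteq T$. Also,
\begin{equation}
\bY=\Big(1-\frac1s\Big)\bH+\frac1s\bY',\qquad \bY'\times_NP=\bY\times_NP,
\label{eq:step}
\end{equation}
and $Y'_{(N)}=A_sY_{(N)}$ has the same row and column spaces as $Y_{(N)}$.

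Starting from $\bY_0=\bW$, we iterate $\bY_{j+1}=\bY_j'$, with associated $P_j,\bH_j,\bE_j$. The sum $\sum_nk_n$ increases at each step, so $\bE_J=0$ for some $J$. Set $\bY=\bY_J$ and $\bX_j=\bH_j$ for $0\leq j\leq J$. By \eqref{eq:step}, $\bW$ is a convex combination $\sum_j\lambda_j\bX_j$. The ranges of the $P_j$ increase, so \eqref{eq:step} also gives $\bX_j=\bY\times_NP_j$. Consequently,
$$
\sum_j\lambda_j\|\bX_j\|_2^2=\sum_j\lambda_j\langle\bX_j,\bY\rangle=\langle\bW,\bY\rangle,
$$
and \eqref{eq:rankH} completes the proof.
\end{proof}

\begin{proposition}
\label{prop:whole}
For every $\bW\in\G_\infty$ we have $\Phi(\bW)\leq K\tn{\bW}$.
\end{proposition}

\begin{proof}
Since $\Phi$ is convex and $\Phi(0)=0$, we may assume that $\|\bW\|_\infty=1$. Then $a:=\tn{\bW}\geq1$. Apply Lemma \ref{lem:polar} with $B_n=I$ and $\delta=\theta=1$, so that $\K=\G_\infty$. Trace duality gives $\langle\bW,\bY\rangle\leq\tn{W_{(n)}}$ for every $n$, and hence $\langle\bW,\bY\rangle\leq a$. Thus
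$$
N\Phi(\bW)\leq\sum_{n<N}p_n+\min\{p_N,(L+1)a\}\leq NKa.
$$
\end{proof}

\subsection{The Gap in the Interior}

Away from the boundary there is room to enlarge small pieces of a tensor. The pieces are supplied by Lemma \ref{lem:dyadic} in Appendix \ref{app:dyadic}.

\begin{proposition}
\label{prop:interior}
For $0<t<1$ we have $\rho(t)\leq16N\mu(t)$.
\end{proposition}

\begin{proof}
Since $L+1\leq NM$, Proposition \ref{prop:whole} gives $\rho(t)\leq K\leq2m$. Fix a nonzero $\bW\in t\G_\infty$ and put
$$
a=\tn{\bW},\qquad\delta=1-t,\qquad\eta=\sqrt\delta/2,\qquad k=(4Na/\eta)^2.
$$
It suffices to prove that $\Phi(\bW)\leq2\sqrt{mk}=16Na\sqrt{m/\delta}$.

Suppose first that $k<m$. Apply Lemma \ref{lem:dyadic} with $b=m$, and let $\bH$ be the sum of the pieces $\bZ_\ell$ with $d_\ell\leq k$. It is the restriction of $\bW$ to a box with sides at most $k$, so $R(\bH)\leq k$ and $\|\bH\|_\infty\leq t$. For each of the other nonzero pieces, let $\lambda_\ell=\|\bZ_\ell\|_2/\eta$ and $\bX_\ell=\bH+\bZ_\ell/\lambda_\ell$. The lemma gives $\sum_\ell\lambda_\ell\sqrt{d_\ell}\leq\sqrt k$. Since $k<d_\ell\leq m$, we obtain
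$$
\sum_\ell\lambda_\ell\leq1,\qquad\sum_\ell\lambda_\ell d_\ell\leq\sqrt{mk}.
$$
The piece $\bZ_\ell$ vanishes on the box. So each matricization of $\bX_\ell$ is, up to the order of its columns, a $2\times2$ block matrix whose blocks have spectral norms bounded by the entries of
$$
\begin{pmatrix}t&\eta\\ \eta&\eta\end{pmatrix}.
$$
This nonnegative symmetric matrix has norm at most one, because $(1-t)(1-\eta)\geq\delta/2\geq\eta^2$. Hence $\bX_\ell\in\G_\infty$. From $\bW=\sum_\ell\lambda_\ell\bX_\ell+(1-\sum_\ell\lambda_\ell)\bH$ and $R(\bX_\ell)\leq k+d_\ell$ we conclude that $\Phi(\bW)\leq k+\sqrt{mk}\leq2\sqrt{mk}$.

Suppose next that $k\geq m$. If $p_N\leq M$, then $\Phi(\bW)\leq R(\bW)\leq m\leq\sqrt{mk}$. Otherwise $m=M$, and so $L\leq Nm$. Let $\theta=\sqrt{\delta/L}\leq1$. Split the singular value decomposition of $W_{(N)}$ to write $\bW=\bH+\bE$, where $\bH$ collects the singular values larger than $\theta$. For $n<N$ put $B_n=I-G_n(\bH)$. By \eqref{eq:add}, $B_n\succeq\delta I$ and $G_n(\bE)\preceq B_n$. Lemma \ref{lem:polar} therefore applies to $\bE$. It gives $\bE=\sum_j\lambda_j\bX_j$ with
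$$
\sum_j\lambda_j\rank(X_j)_{(N)}\leq\frac2{\theta^2}\langle\bE,\bY\rangle\leq\frac2\theta\tn{E_{(N)}}.
$$
The row and column spaces of $(X_j)_{(N)}$ are orthogonal to those of $H_{(N)}$. So the last matricization of $\bH+\bX_j$ has norm at most $\max\{t,\theta\}$, and \eqref{eq:add} gives $G_n(\bH+\bX_j)\preceq I$ for $n<N$. Thus $\bH+\bX_j\in\G_\infty$. The first $N-1$ ranks of any tensor are at most $m$, and $\rank H_{(N)}\leq\tn{H_{(N)}}/\theta$. It follows that
$$
\Phi(\bW)\leq m+\frac{2\tn{W_{(N)}}}{N\theta}\leq\sqrt{mk}+2a\sqrt{Nm/\delta}\leq2\sqrt{mk}.
$$
\end{proof}

\subsection{The Gap near the Origin}

Near the origin, the envelope is an atomic norm in the sense of \cite{CRPW}. Define
$$
\|\bW\|_R=\inf\Big\{\sum_jR(\bX_j)\|\bX_j\|_\infty:\ \bW=\sum_j\bX_j\Big\},
$$
where the sums are finite.

\begin{lemma}
\label{lem:norm}
The function $\|\cdot\|_R$ is the largest norm that is bounded by $R$ on $\G_\infty$. It equals $\Phi$ in a neighborhood of the origin. In particular, $\rho(0)=\max_{\bW\neq0}\|\bW\|_R/\tn{\bW}$.
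\end{lemma}

\begin{proof}
By definition, $\|\cdot\|_R$ is a seminorm bounded by $R$ on $\G_\infty$, and hence by $\Phi$. Any norm $\nu$ bounded by $R$ on $\G_\infty$ satisfies $\nu(\bX)\leq R(\bX)\|\bX\|_\infty$, so $\nu\leq\|\cdot\|_R$. Taking $\nu=\tn{\cdot}$ shows that $\|\cdot\|_R$ is a norm. If $\|\bW\|_R<1$, consider a decomposition into nonzero $\bX_j$ with cost below one. Since $R(\bX_j)\geq1$, we have $\sum_j\|\bX_j\|_\infty<1$. So $\bW$ is a convex combination of $0$ and the tensors $\bX_j/\|\bX_j\|_\infty$, and $\Phi(\bW)$ is at most the cost of the decomposition.
\end{proof}

\begin{lemma}
\label{lem:piece}
If all ranks of $\bZ$ are at most $d$, where $1\leq d\leq p_{N-1}$, then $\|\bZ\|_R\leq2\kappa\sqrt{Nd}\,\|\bZ\|_2$.
\end{lemma}

\begin{proof}
Let $\bX$ be a tensor with ranks $r_1,\dots,r_N$, and fix $n$. Expanding in orthonormal bases of the column spaces of the $X_{(l)}$, $l\neq n$, writes $\bX$ as a sum of at most $\prod_{l\neq n}r_l$ orthogonal tensors of rank one. By the Cauchy--Schwarz inequality,
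\begin{equation}
\|\bX\|_R\leq\Big(\prod_{l\neq n}r_l\Big)^{1/2}\|\bX\|_2.
\label{eq:fibers}
\end{equation}
This is the usual estimate for the tensor nuclear norm, cf.\ \cite{FL}.

Assume that $\|\bZ\|_2=1$. We prove one bound for each term in the definition of $\kappa$. First, $\|\bZ\|_R\leq d\leq\sqrt{p_{N-1}d}$. Second, \eqref{eq:fibers} with $n=N$ gives $\|\bZ\|_R\leq\sqrt{Dd}$.

For the third bound, let $\tau>0$. Let $\Pi_n$ be the orthogonal projection onto the span of the left singular vectors of $Z_{(n)}$ with singular value above $\tau$. Its rank is at most $\tau^{-2}$. We have $\bZ=\bX_0+\bX_1+\cdots+\bX_N$, where
\begin{align*}
\bX_0&=\bZ\times_1(I-\Pi_1)\cdots\times_N(I-\Pi_N),\\
\bX_n&=\bZ\times_1(I-\Pi_1)\cdots\times_{n-1}(I-\Pi_{n-1})\times_n\Pi_n.
\end{align*}
Since $\|\bX_0\|_\infty\leq\tau$, we have $\|\bX_0\|_R\leq d\tau$. For $n\geq 1$, apply \eqref{eq:fibers} to $\bX_n$, omitting mode $N$ if $n<N$ and mode $N-1$ if $n=N$. In both cases the product of the remaining ranks is at most $M\tau^{-2}$. Hence $\|\bZ\|_R\leq d\tau+N\sqrt M/\tau$. The best choice of $\tau$ gives $2M^{1/4}\sqrt{Nd}$.
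\end{proof}

For the lower bound we use a random tensor that is thin in its first mode. The probabilistic estimate is Lemma \ref{lem:random} in Appendix \ref{app:random}.

\begin{proposition}
\label{prop:origin}
With $c_N=\sqrt{8\log(8N+10)}$, we have
$$
\frac{\kappa}{c_NN\sqrt{2(N+1)}}\leq\rho(0)\leq8N^{3/2}\kappa.
$$
\end{proposition}

\begin{proof}
Let $b=p_{N-1}$. Lemmas \ref{lem:dyadic} and \ref{lem:piece} give
$$
\|\bW\|_R\leq\sum_\ell\|\bZ_\ell\|_R\leq2\kappa\sqrt N\sum_\ell\sqrt{d_\ell}\,\|\bZ_\ell\|_2\leq8N^{3/2}\kappa\tn{\bW},
$$
which is the upper bound.

For the lower bound, let $Q=M/b$, so that $D=p_1Q$, and let $r\in[p_1]$. Take the sign tensor $\bS$ of Lemma \ref{lem:random} for the dimensions $(r,p_2,\dots,p_{N-1},b)$, and pad it with zeros. Then $\|\bS\|_2^2=rQb^2$ and $\tn{\bS}\leq\sqrt b\,\|\bS\|_2$.

Let $\bX$ be any tensor, let $\bX'$ be its restriction to the support of $\bS$, and let $k$ be the largest rank of $\bX'$. Then $k\leq NR(\bX)$, and \eqref{eq:basic} with $n=1$ gives $\|\bX'\|_2^2\leq\min\{r,k\}\|\bX\|_\infty^2$. By Lemma \ref{lem:random},
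\begin{align*}
\langle\bS,\bX\rangle&\leq c_N\sqrt{(rQk^2+Nbk)\min\{r,k\}}\;\|\bX\|_\infty\\
&\leq c_NN\sqrt{r^2Q+Nb}\;R(\bX)\|\bX\|_\infty.
\end{align*}
Summing over a decomposition of $\bS$, we get $\|\bS\|_2^2\leq c_NN\sqrt{r^2Q+Nb}\,\|\bS\|_R$. Therefore
$$
\rho(0)\geq\frac{\|\bS\|_R}{\tn{\bS}}\geq\frac1{c_NN}\sqrt{\frac{rQb}{r^2Q+Nb}}\geq\frac{\min\{b/r,\,rQ\}^{1/2}}{c_NN\sqrt{N+1}}.
$$
It remains to choose $r$. Let $r_0=\sqrt{b/Q}$. If $r_0\leq1$, take $r=1$, and the minimum equals $b$. If $r_0\geq p_1$, take $r=p_1$, and it equals $D$. Otherwise take $r=\lfloor r_0\rfloor$, and it equals $rQ\geq\sqrt M/2$. In each case the minimum is at least $\kappa^2/2$.
\end{proof}

\subsection{Main Result}

We write $x\asymp y$ if $x/y$ lies between two positive constants that depend only on $N$.

\begin{theorem}
\label{thm:main}
Let $N\geq3$ and $2\leq p_1\leq\cdots\leq p_N$.
\begin{enumerate}
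\item[(a)] For almost every $\bW\in\G_\infty$, we have $\tn{\bW}<\Theta(\bW)\leq\Phi(\bW)$.
\item[(b)] The gap on the whole ball is
$$
\rho(1)=\frac1N\big(p_1+\cdots+p_{N-1}+\min\{p_N,L+1\}\big).
$$
\item[(c)] For $0<t<1$, we have $\frac{t}{6N}\mu(t)\leq\rho(t)\leq16N\mu(t)$. In particular, uniformly for $\frac12\leq t<1$,
$$
\rho(t)\asymp\min\Big\{m,\sqrt{\frac m{1-t}}\Big\}.
$$
\item[(d)] The largest factor by which a norm bounded by $R$ on $\G_\infty$ can exceed the trace norm is
$$
\rho(0)\asymp\min\big\{p_{N-1}^{1/2},\ (p_2\cdots p_{N-1})^{1/4},\ (p_1\cdots p_{N-2})^{1/2}\big\}.
$$
\end{enumerate}
Statements (b) and (c) also hold with $\Theta$ in place of $\Phi$ in the definition of $\rho$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:theta} gives (a), and the lower bounds in (b) and (c) for $\Theta$. Propositions \ref{prop:whole} and \ref{prop:interior} give the upper bounds for $\Phi$. Since $\Theta\leq\Phi$, both bounds hold for both functions. Statement (d) is Lemma \ref{lem:norm} together with Proposition \ref{prop:origin}.
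\end{proof}

If all dimensions equal $p$, the theorem gives $\rho(1)=p$ and $\rho(1/2)\asymp\sqrt p$, while $\rho(0)\asymp p^{1/4}$ for $N=3$ and $\rho(0)\asymp\sqrt p$ for $N\geq4$.

The theorem also bears on the regularizer of Romera-Paredes and Pontil \cite{RP},
$$
\Omega_\alpha(\bW)=\frac1N\sum_{n=1}^N\omega_\alpha^{**}\big(\sigma(W_{(n)})\big).
$$
Here $\sigma$ is the vector of singular values, and $\omega_\alpha^{**}$ is the convex envelope of the cardinality on the Euclidean ball of radius $\alpha$. They take $\alpha=\sqrt{p_1}$ on $\G_\infty$ and $\alpha=1$ on $\G_2$. If all dimensions equal $p$, the ball of radius $\sqrt p$ contains the cube $[-1,1]^p$, on which the envelope of the cardinality is the $\ell_1$ norm. Hence $\Omega_{\sqrt p}\leq\tn{\cdot}$ on $\G_\infty$, so this regularizer cannot detect the gap for equal dimensions.

For arbitrary dimensions, convexity gives $\omega_1^{**}(x)\leq\|x\|_1$ whenever $\|x\|_1\leq1$. Thus $\Omega_1\leq\tn{\cdot}$ near the origin. Since $\G_2\subseteq\G_\infty$, the function $\Phi$ is a convex lower bound for $R$ on $\G_2$ as well. By (a), $\Omega_1$ is therefore never the convex envelope of $R$ on $\G_2$, and at some points it falls short of that envelope by a factor of at least $\rho(0)$.

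\section{Conclusion}
\label{sec:con}

For every order $N\geq3$ and all dimensions, the tensor trace norm lies strictly below the convex envelope of the average rank almost everywhere. We found the worst ratio between the two exactly and gave a semidefinite relaxation that realizes it. We also found the order of this ratio on smaller balls and near the origin.

Several questions remain. The two bounds in Theorem \ref{thm:main}(c) differ by a factor of order $1/t$, so they do not describe the passage to (d) when $t$ tends to zero as the dimensions grow. We do not know whether an efficiently computable norm achieves the factor in (d). Finally, our results concern the tightness of relaxations, and the statistical performance of $\Theta$ as a regularizer for tensor completion remains to be studied.

\section*{Appendix}
\appendix

Here we prove the two auxiliary lemmas used in Section \ref{sec:gap}.

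\section{A Dyadic Decomposition}
\label{app:dyadic}

We combine the higher order singular value decomposition \cite{DDV} with the familiar device of grouping a decreasing sequence into dyadic blocks. Orthogonal changes of basis in the modes preserve $R$, $\Phi$ and all the tensor norms in this paper, so they cause no loss of generality.

\begin{lemma}
\label{lem:dyadic}
Let $\bW$ be a tensor and $b\geq p_{N-1}$ an integer. After an orthogonal change of basis in each mode, there are a partition of $[p_1]\times\cdots\times[p_N]$ into sets $I_\ell$, and integers $d_\ell\in[b]$, with the following properties.
\begin{enumerate}
\item[(i)] All ranks of the restriction $\bZ_\ell$ of $\bW$ to $I_\ell$ are at most $d_\ell$.
\item[(ii)] $\sum_\ell\sqrt{d_\ell}\,\|\bZ_\ell\|_2\leq4N\tn{\bW}$.
\item[(iii)] For every real $k\in[0,b)$, the union of the $I_\ell$ with $d_\ell\leq k$ is a box $\{i:\max_ni_n\leq h\}$, where $0\leq h\leq k$.
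\end{enumerate}
\end{lemma}

\begin{proof}
Choose the bases so that each $G_n(\bW)$ is diagonal, with entries $\sigma_{n,1}^2\geq\sigma_{n,2}^2\geq\cdots$, and set $\sigma_{n,i}=0$ for $i>p_n$. For $j\geq0$, let $\bW_j$ be the restriction of $\bW$ to the shell $2^j\leq\max_ni_n<2^{j+1}$. Then
$$
\|\bW_j\|_2^2\leq\sum_n\ \sum_{2^j\leq i<2^{j+1}}\sigma_{n,i}^2\leq2^j\Big(\sum_n\sigma_{n,2^j}\Big)^2.
$$
By monotonicity, $\sum_j2^j\sigma_{n,2^j}\leq2\sum_i\sigma_{n,i}$. Hence $\sum_j2^{j/2}\|\bW_j\|_2\leq2N\tn{\bW}$.

Cut the $j$-th shell into at most $\lceil2^{j+1}/b\rceil$ sets, on each of which $i_N$ takes at most $b$ values. Assign $d_\ell=\min\{2^{j+1},b\}$ to each of these sets. Since $p_n\leq b$ for $n<N$, every index takes at most $d_\ell$ values on $I_\ell$, which proves (i). We have $d_\ell\lceil2^{j+1}/b\rceil\leq2^{j+2}$. By the Cauchy--Schwarz inequality, the $j$-th shell contributes at most $2\cdot2^{j/2}\|\bW_j\|_2$ to the sum in (ii), which proves (ii). The union in (iii) consists of the shells with $2^{j+1}\leq k$, so it has the stated form.
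\end{proof}

\section{A Random Sign Tensor}
\label{app:random}

The next lemma is a standard covering argument. Covering bounds for tensors of low multilinear rank appear, for example, in \cite{Mu,RSS}.

\begin{lemma}
\label{lem:random}
Let $d_1,\dots,d_N\in[b]$ and $c_N=\sqrt{8\log(8N+10)}$. There is $\bS\in\{-1,1\}^{d_1\times\cdots\times d_N}$ such that, for every $k\in[b]$ and every $\bX\in\R^{d_1\times\cdots\times d_N}$ with all ranks at most $k$,
$$
\langle\bS,\bX\rangle\leq c_N\sqrt{h_k}\,\|\bX\|_2,\qquad\text{where } h_k=\prod_{n=1}^N\min\{d_n,k\}+Nbk.
$$
\end{lemma}

\begin{proof}
Let the entries of $\bS$ be independent uniform signs. Fix $k$ and put $r_n=\min\{d_n,k\}$. A tensor with $\|\bX\|_2\leq1$ and all ranks at most $k$ can be written as $\bC\times_1U_1\cdots\times_NU_N$, where $\bC\in\R^{r_1\times\cdots\times r_N}$ and $U_n\in\R^{d_n\times r_n}$ satisfy $\|\bC\|_2\leq1$ and $\|U_n\|_\infty\leq1$. Let $f^*$ be the maximum of the multilinear form
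$$
f(\bC,U_1,\dots,U_N)=\langle\bS,\bC\times_1U_1\cdots\times_NU_N\rangle
$$
over these $N+1$ unit balls, whose dimensions add up to at most $h_k$.

By comparison of volumes, the unit ball of an $s$-dimensional normed space has a $1/(2N+2)$-net with at most $(4N+5)^s$ points. Replacing the arguments of $f$ by nearby net points, one at a time, changes its value by at most $f^*/2$ in total. So $f^*$ is at most twice the maximum of $f$ on the product of the nets. Each point of this product represents a tensor of Euclidean norm at most one, so Hoeffding's inequality gives ${\mathbb P}(f>u)\leq e^{-u^2/2}$ there. With $u^2=2h_k\log(8N+10)$, the union bound yields
$$
{\mathbb P}\big(f^*>c_N\sqrt{h_k}\big)\leq2^{-h_k}\leq2^{-k}.
$$
These probabilities sum to less than one over $k\in[b]$, so a suitable $\bS$ exists.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCP} D. Bertsimas, R. Cory-Wright and J. Pauphilet. Mixed-projection conic optimization: a new paradigm for modeling rank constraints. arXiv:2009.10395.

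\bibitem{CD} J.-P. Chancelier and M. De Lara. Hidden convexity in the $\ell_0$ pseudonorm. arXiv:1906.04038.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. \emph{SIAM Journal on Matrix Analysis and Applications}, 21, 2000.

\bibitem{Fazel} M. Fazel, H. Hindi and S. Boyd. A rank minimization heuristic with application to minimum order system approximation. \emph{Proc. American Control Conference}, 2001.

\bibitem{Franz} M. Franz. Moment polytopes of projective $G$-varieties and tensor products of symmetric group representations. \emph{Journal of Lie Theory}, 12, 2002.

\bibitem{FL} S. Friedland and L.-H. Lim. Nuclear norm of higher-order tensors. \emph{Mathematics of Computation}, 87:1255--1281, 2018.

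\bibitem{Gandy} S. Gandy, B. Recht and I. Yamada. Tensor completion and low-$n$-rank tensor recovery via convex optimization. \emph{Inverse Problems}, 27, 2011.

\bibitem{Hu} S. Hu. Relations of the nuclear norm of a tensor and its matrix flattenings. \emph{Linear Algebra and its Applications}, 478, 2015.

\bibitem{Liu} J. Liu, P. Musialski, P. Wonka and J. Ye. Tensor completion for estimating missing values in visual data. \emph{Proc. ICCV}, 2009.

\bibitem{Mu} C. Mu, B. Huang, J. Wright and D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. \emph{Proc. ICML}, 2014. arXiv:1307.5870.

\bibitem{Pataki} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Mathematics of Operations Research}, 23, 1998.

\bibitem{RSS} H. Rauhut, R. Schneider and \v Z. Stojanac. Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra and its Applications}, 523, 2017.

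\bibitem{RP} B. Romera-Paredes and M. Pontil. A new convex relaxation for tensor completion. \emph{Advances in Neural Information Processing Systems}, pages 2967--2975, 2013. Statement numbers refer to arXiv:1307.4653.

\bibitem{Signoretto} M. Signoretto, Q. Tran Dinh, L. De Lathauwer and J. A. K. Suykens. Learning with tensors: a framework based on convex optimization and spectral regularization. \emph{Machine Learning}, 94, 2014.

\bibitem{Tomioka} R. Tomioka, K. Hayashi and H. Kashima. Estimation of low-rank tensors via convex optimization. arXiv:1010.0789.

\end{thebibliography}

\end{document}
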